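# Comparative e-backtesting under private information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banks use internal risk models because they know more than their regulator. Existing finite-sample comparative backtests of Expected Shortfall (ES), however, assume bounded losses or restrict the loss distribution conditionally on what the bank knows. In this paper, we determine what can be achieved when the bank's information is unrestricted. We construct an explicit e-process that is anytime valid under one unconditional moment bound, and we find the optimal confidence margin in closed form. For a moment matched to the tail, no test does better to first order, even if the regulator knows the entire law of the losses and looks at the data only once. As a consequence, the log-evidence for a lower ES forecast cannot grow linearly in the sample size $n$. Its optimal growth is of order $n^{2/3}$ for normal innovations and $\log n$ for Student innovations, and we identify the constants.

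## 1 Introduction

A bank that computes its capital with an internal model must convince the regulator that this model deserves to replace the standard one. *Comparative backtests* (Fissler et al., 2016; Nolde and Ziegel, 2017) make this a statistical problem. Both sequences of risk forecasts are scored against the realized losses, and the internal model passes if one rejects

$$H^+:\ \text{the standard model is at least as accurate on average.}$$

For ES the score differences are unbounded. Without an assumption on the tail, no valid test has power to pass a model that reports a lower ES (Coelho, 2026). Jiao, Wang and Zhao (2025) obtain an anytime-valid backtest by assuming a parametric family of conditional loss distributions. They leave open how to bet optimally and how to account for the asymmetry of information between the two parties. This asymmetry raises two difficulties:

1. The regulator's model describes the losses given *her* information. A test that treats it as correct given the bank's information can fail a perfect internal model with probability one (Example 1).
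2. For the same reason, she cannot vouch for the conditional moment bounds used by other finite-sample methods. What she knows about the law of the losses restricts their conditional distributions only on average.

We ask what the best comparative backtest is when the regulator's model of the losses is right and the bank may know anything in addition. We make three contributions.

1. We construct an e-process for unbounded score differences that needs only an unconditional bound $\mathbb E[g(Z_t)]\le1$ on the size $Z_t$ of the standardized loss (Theorem 1). It is valid for every filtration and every form of dependence. At a fixed level, its margin attains the constant in the law of the iterated logarithm (Proposition 1).
2. We find the optimal margin for the cumulative score difference at level $e^{-x}$ (Theorem 2). It is
$$W_n(x)=\int_0^x\max\Big\{\sigma\sqrt{\frac n{2y}},\ c_*\,g^{-1}(ne^y)\Big\}\,\mathrm dy, \tag{1}$$
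where $\sigma^2$ is the mean conditional variance of the score difference and $c_*$ is its largest slope in the tail. Our e-process attains (1). The matching lower bound holds for every test, including those that use the full law of the losses. To first order, a complete and correct model is thus worth exactly one of its moments.
3. We obtain the optimal growth of evidence against $H^+$ (Theorem 3). If the internal ES is lower and has mean score advantage $\delta$, the optimal log e-value is asymptotically $\frac12(3n\delta/c_*)^{2/3}$ for normal innovations. It is $(\nu_0-1)\log n$ for Student or skewed-t innovations with $\nu_0$ degrees of freedom.

Section 2 gives the setting, Section 3 the construction, and Section 4 the optimality results. All proofs are in Appendix A.

### 1.1 Literature review

The tests of Diebold and Mariano (1995) and Giacomini and White (2006) use unconditional moments but are valid only asymptotically. Choe and Ramdas (2024) and Arnold et al. (2024) give finite-sample sequential comparisons for bounded or conditionally sub-exponential score differences. Coelho (2026) proves the impossibility result above by the argument of Bahadur and Savage (1956). His simulations also show that asymptotic procedures can lose error control for tail forecasts. Confidence sequences for unbounded means under conditional moment assumptions are studied by Wang and Ramdas (2023) and Ramdas and Martinez-Taboada (2026). Ram and Ramdas (2026) characterize the optimal *linear* growth rate of log-evidence against iid nulls. In our problem the linear rate is zero.

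The closest probabilistic results are due to Lesigne and Volný (2001) and Fan et al. (2012), who show that martingales have subexponential large deviations under unconditional moment bounds. The exponent $2/3$ for normal tails already appears in Fan et al. (2012, Theorem 2.2), under an additional bound on the sum of conditional variances. A regulator cannot observe that sum. Their results also concern the order of the exponent for one statistic, whereas ours give exact constants, apply to all tests, and hold with the law of the losses prescribed.

Our construction uses three existing ideas: the product underlying empirical Bernstein bounds (Fan et al., 2015; Howard et al., 2021), the combination of geometric epochs (Howard et al., 2021), and the pairing of dynamic trading with a static claim of known price from robust hedging (Hobson, 1998). The new ingredients are the transformation (3) and the matching scenarios of Lemma 3.

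## 2 Preliminaries

### 2.1 Comparative backtesting hypotheses

A *scenario* is a filtered probability space $(\Omega,(\mathcal F_t)_{t\ge0},\mathbb P)$ with adapted losses $L_t$, predictable internal forecasts $R_t$ and predictable standard forecasts $R_t^*$. The filtration includes the bank's information. The regulator observes only losses and forecasts. For a scoring function $S$, write

$$D_t=S(L_t,R_t)-S(L_t,R_t^*),\qquad \mu_t=\mathbb E[D_t\mid\mathcal F_{t-1}],\qquad \Delta_t=\frac1t\sum_{s=1}^t\mu_s,$$

where $D_t$ is assumed integrable. Following Jiao et al. (2025), $H^+$ states that $\Delta_t\ge0$ a.s. for all $t$. A *green* report at date $t$ asserts that $\Delta_t<0$, and a *red* report asserts that $\Delta_t>0$. We treat green reports; red reports follow by exchanging the two models.

An *e-variable* for a class of scenarios is a non-negative statistic with mean at most one in each of them. An *e-process* is a process whose value at every finite stopping time has this property.

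**Example 1.** Let $(I_t,L_t)$ be iid, where the bank sees the signal $I_t$ at date $t-1$. Suppose the regulator knows the law $G$ of $L_t$. Let $S$ be strictly consistent for a single-valued risk measure $\psi$, and let $R_t^*=\psi(G)$ and $R_t=\psi(L_t\mid I_t)\ne R_t^*$. Then $\Delta_t<0$ for all $t$.

Run the likelihood backtest of Jiao et al. (2025) with $G$ as both the model and the auxiliary distribution. It integrates the scores against $G$, so it reports red at every date. The model describes the losses exactly. What fails is their assumption that it remains correct given the bank's information.

### 2.2 An unconditional moment condition

Let $g:[0,\infty)\to[0,\infty)$ be continuous, with $g(0)=0$ and with $g(z)/z$ positive and non-decreasing for $z>0$. Then $g$ is an increasing bijection.

**Assumption 1.** There are adapted $Z_t\ge0$, and predictable $b_t\in[0,\infty]$ and $c_t\in[0,\infty)$ known to the regulator, such that for all $t$,

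$$D_t\le b_t+c_tZ_t\qquad\text{and}\qquad \mathbb E[g(Z_t)]\le1.$$

In applications, the standard model supplies a predictable location $\ell_t$ and scale $\rho_t>0$. We write

$$\xi_t=\frac{L_t-\ell_t}{\rho_t},\qquad X_t=(R_t,R_t^*,\ell_t,\rho_t),\qquad d_t(z)=S(\ell_t+\rho_tz,R_t)-S(\ell_t+\rho_tz,R_t^*).$$

Thus $\xi_t$ is the regulator's residual and $D_t=d_t(\xi_t)$.

**Example 2.** For the usual scores of the mean, Value-at-Risk (VaR), expectiles and ES, the function $d_t$ is Lipschitz. One may take $Z_t=|\xi_t|$, $b_t=|d_t(0)|$ and the Lipschitz constant as $c_t$. A bound on $\mathbb E[\xi_t^2]$ then gives Assumption 1.

For forecasts $(a,v)$ of $(\mathrm{ES}_p,\mathrm{VaR}_p)$, consider the score

$$S(x,a,v)=\frac{(x-v)_+}{a}+(1-p)\Big(\frac va-1+\log a\Big).$$

Here $b_t=\sup_z|d_t(z)-\rho_t(1/a_t-1/a_t^*)z_+|$ is finite, and we can use

$$Z_t=(\xi_t)_+,\qquad c_t=\rho_t(1/a_t-1/a_t^*)_+.$$

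So $c_t>0$ exactly when the bank reports the lower ES. If $\ell_t=0$ and the forecasts divided by $\rho_t$ stay in a compact subset of $(0,\infty)$, then $b_t$ and $c_t$ are bounded, however large the volatility becomes.

## 3 Comparative e-backtests without a conditional model

### 3.1 Constructing the e-process

Fix a tuning $\theta=(N,\lambda,b,c,m)$. It consists of a horizon $N\in\mathbb N$, a betting parameter $\lambda>0$, constants $b,c\ge0$, and a bounded predictable centering $(m_t)$ computed from the data. Define

$$A_t^\theta=\sum_{s=1}^t\Big\{m_s-\frac1\lambda\log\big(1-\lambda(D_s-m_s)\big)\Big\} \tag{2}$$

if $t\le N$ and, for all $s\le t$,

$$b_s-m_s\le b,\qquad c_s\le c,\qquad \lambda(D_s-m_s)<1.$$

Otherwise set $A_t^\theta=\infty$. Next define the increasing bijection of $\mathbb R$

$$F_\theta(y)=\int_0^y\max\big\{1/\lambda,\ b+c\,g^{-1}(Ne^v)\big\}\,\mathrm dv. \tag{3}$$

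Given countably many tunings with weights $w_\theta>0$ summing to one, put

$$E_t(a)=\sup_\theta\frac{w_\theta}2\exp\big\{F_\theta^{-1}(ta-A_t^\theta)\big\},\qquad
\overline\Delta_t(\alpha)=\frac1t\inf_\theta\Big\{A_t^\theta+F_\theta\Big(\log\frac2{\alpha w_\theta}\Big)\Big\}. \tag{4}$$

Tunings with $A_t^\theta=\infty$ contribute zero to $E_t(a)$. Note that $\overline\Delta_t(\alpha)<a$ if and only if $E_t(a)>1/\alpha$.

**Theorem 1.** *Under Assumption 1, $\mathbb E[E_\tau(\Delta_\tau)]\le1$ for every finite $(\mathcal F_t)$-stopping time $\tau\ge1$. Hence $(E_t(0))$ is an e-process for $H^+$, and for $\alpha\in(0,1)$,*

$$\mathbb P\big(\Delta_t\le\overline\Delta_t(\alpha)\text{ for all }t\big)\ge1-\alpha.$$

The construction has a betting interpretation. If $c=0$ and $\lambda b\le1$, it is the usual bet with a constant fraction $\lambda$. With unbounded scores that bet is invalid, since one loss can exceed the bettor's wealth. In (4), half of the initial capital buys a claim paying a multiple of $g(Z_t)$ each day, whose price is controlled by the unconditional moment. The other half is bet, and once it has grown by a factor $e^y$, the fraction is $1/F_\theta'(y)$. The bettor thus reduces her leverage as she grows richer, so that the claim always covers her shortfall.

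### 3.2 Choosing the tunings

The same family of tunings is used in all later results. A *polynomial centering* of order $k$ is zero for $t\le k$. For $t>k$ it is a fixed polynomial with rational coefficients in $X_t,\dots,X_{t-k}$ and $\xi_{t-1},\dots,\xi_{t-k}$, clipped to $[-k,k]$.

Enumerate all quadruples $(b^{(j)},c^{(j)},r^{(j)},m^{(j)})$ of three non-negative rationals and a polynomial centering. For integers $i,u,j\ge1$, take

$$N=2^i,\quad \lambda=\frac u{\sqrt N},\quad (b,c)=N^{r^{(j)}}(b^{(j)},c^{(j)}),\quad m=m^{(j)},\quad w_\theta=\pi_i\pi_u\pi_j,$$

where $\pi_k=1/\log_2(k+1)-1/\log_2(k+2)$. These weights satisfy $\sum_k\pi_k=1$ and $\log(1/\pi_k)\sim\log k$. Restricting (4) to any subfamily preserves validity.

The next assumption is used only to evaluate power. Let $\mathcal G_t=\sigma(\xi_s,X_{s+1}:s\le t)$.

**Assumption 2.** The sequence $(X_t,\xi_t)_{t\in\mathbb Z}$ is stationary and ergodic, $\mathbb E[D_1^2]<\infty$, and $\sigma^2=\mathbb E[\operatorname{Var}(D_1\mid\mathcal G_0)]>0$.

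**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Suppose also that $g(z)\ge z^\nu$ for large $z$ and $\sup_tt^{-r}(b_t+c_t)<\infty$ a.s., where $\nu>2$ and $0\le r<1/2-1/\nu$. Then for every fixed $\alpha$,*

$$\limsup_{n\to\infty}\frac{n\overline\Delta_n(\alpha)-\sum_{t=1}^nD_t}{\sqrt{2\sigma^2n\log\log n}}\le1\quad\text{a.s.}$$

*In particular, if $\mathbb E[D_1]<0$, then a.s. $\overline\Delta_n(\alpha)<0$ for all large $n$.*

### 3.3 Overall and resetting test schemes

The overall test reports green when $\overline\Delta_t(\alpha)<0$. Suppose Assumption 1 also holds for $-D_t$. Apply Theorem 1 in each direction to the data after each date $s\ge0$, at level $\alpha/\{2(s+1)(s+2)\}$. With probability at least $1-\alpha$, no assessment period $(s,t]$ then receives a false color. Hence the resetting scheme of Jiao et al. (2025) keeps its uniform false discovery rate bound $\alpha$ without their parametric assumption.

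**Remark 1.** The variables $Z_t$ need not be observed. Suppose a parametric model is correct given public information, and its innovations satisfy the moment bound. One may then use the suprema of $b_t$ and $c_t$ over a predictable confidence sequence for the parameter with error probability $\alpha'$. The total error is at most $\alpha+\alpha'$. Indeed, adding the true parameter to the confidence sets ensures Assumption 1 and changes nothing on the coverage event.

## 4 Optimality

### 4.1 A regulator who knows the law of the losses

We now give competing tests complete knowledge of the losses. Fix a distribution $G$ and write $\overline G(z)=G((z,\infty))$. Let $\ell_t$, $\rho_t$ and $R_t^*$ be fixed measurable functions of $(\xi_{t-1},\xi_{t-2},\dots)$.

A *$G$-scenario* is a scenario in which $(\xi_t)_{t\in\mathbb Z}$ is iid with law $G$ and $(\xi_t)_{t\le0}$ is $\mathcal F_0$-measurable. The filtration and the internal forecasts are otherwise arbitrary. All $G$-scenarios share the same law of the loss process, for instance a stationary GARCH model with known parameters.

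A statistic at date $n$ is a measurable function of $(\xi_t)_{t\le n}$ and $R_1,\dots,R_n$. Such a statistic $U_n$ is a *level-$\alpha$ upper bound* if $\mathbb P(U_n<\Delta_n)\le\alpha$ in every $G$-scenario. It need not be anytime valid.

We evaluate power in a fixed $G$-scenario satisfying Assumption 2 and the following condition.

**Assumption 3.**

(a) We have $\int g(z_+)\,G(\mathrm dz)\le1$ and $\log g(z)\sim-\log\overline G(z)$ as $z\to\infty$. For some $\nu>2$, $g(z)\ge z^\nu$ for large $z$.

(b) The coefficients $b_t,c_t$ are fixed functions of $X_t$ such that $d_t(z)\le b_t+c_tz_+$ for all $z$ and all values of $X_t$. In the scenario considered, $b_t\le b_*$ for a constant $b_*$, and $c_*=\operatorname{ess\,sup}c_1<\infty$. Moreover, $d_t(z)\ge c_tz-b_*$ for all $z\ge0$ whenever $c_t>0$.

Part (b) covers the bounded ES case of Example 2. Part (a) says that the moment is matched to the tail of $G$. For the standard normal law, take $g(z)=ze^{z^2/2}(1+z^2/4)^{-2}$. For Student or skewed-t laws with $\nu_0>2$ degrees of freedom, take a small multiple of $z^{\nu_0}/\log^2(e^2+z)$.

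With $Z_t=(\xi_t)_+$, Assumption 1 holds in every $G$-scenario. So the procedure (4) is one of the competing tests, and it uses $G$ only through one moment.

### 4.2 The optimal confidence margin

Recall $W_n$ from (1). The following is our main result.

**Theorem 2.** *Consider a $G$-scenario satisfying Assumptions 2 and 3. Let $x_n\to\infty$ with $x_n=o(n)$, and let $\alpha_n=e^{-x_n}$ and $\eta\in(0,1)$.*

(i) *Every sequence of level-$\alpha_n$ upper bounds satisfies*
$$\mathbb P\big\{n(U_n-\Delta_n)\ge W_n((1-\eta)x_n)\big\}\to1.$$

(ii) *If also $x_n/\log\log n\to\infty$, the bound in (4) satisfies*
$$\mathbb P\big\{n(\overline\Delta_n(\alpha_n)-\Delta_n)\le W_n((1+\eta)x_n)\big\}\to1.$$

If private information could be ruled out, the regulator could compute $\Delta_n$ exactly from $G$. The whole margin $W_n$ is therefore the price of allowing for it.

The form of (1) can be explained as follows. The regulator must exclude that the internal model was poor but lucky. Consider a history whose luck already amounts to a likelihood ratio of $e^{-y}$. One further unit of $y$ can conceal expected score in two ways:

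1. Ordinary fluctuations conceal $\sigma\sqrt{n/(2y)}$, the derivative of the Gaussian margin $\sigma\sqrt{2ny}$.
2. A large loss that could have occurred, but did not, conceals $c_*g^{-1}(ne^y)$. A loss of size $g^{-1}(ne^y)$ is about the largest that can be attached to so rare a history without changing the law of the losses.

The margin integrates the larger of the two amounts.

### 4.3 The optimal growth of evidence

**Theorem 3.** *Consider a $G$-scenario satisfying Assumptions 2 and 3, with $c_1>0$ a.s. and $\delta=-\mathbb E[D_1]>0$. Define $\Lambda_n$ by $W_n(\Lambda_n)=n\delta$.*

(i) *The e-process in (4) satisfies $\log E_n(0)/\Lambda_n\to1$ in probability.*

(ii) *For each $n$, let $E_n'$ be a statistic at date $n$ that is an e-variable for the $G$-scenarios satisfying $H^+$. Then $\mathbb P\{\log E_n'\le(1+\eta)\Lambda_n\}\to1$ for every $\eta>0$.*

(iii) *We have $\Lambda_n=o(n)$, with the following asymptotic values.*

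| Tail of $G$ | $\Lambda_n$ is asymptotic to |
|---|---|
| Standard normal | $\frac12(3n\delta/c_*)^{2/3}$ |
| $-\log\overline G(z)\sim\beta z^q$, with $\beta,q>0$ | $\beta^{1/(q+1)}\{(1+1/q)\,n\delta/c_*\}^{q/(q+1)}$ |
| $-\log\overline G(z)\sim\nu_0\log z$ | $(\nu_0-1)\log n$ |

For example, take centered GARCH losses with normal or Student innovations and the score in Example 2 with $p=0.975$. Let the bank report the correct ES and VaR, and let the standard forecasts exceed them by 20%. Theorem 3 applies, although this bank has no private information: it is enough that the regulator cannot exclude such information. With five degrees of freedom, the best possible e-value after $n$ days is $n^{4+o(1)}$.

## 5 Conclusion

When the bank may know more than the regulator, one unconditional moment suffices for a finite-sample comparative backtest of ES. If that moment matches the tail, knowing the rest of the loss model brings no first-order gain. The optimal bettor lowers her leverage as evidence accumulates, and the log-evidence for a lower ES grows sublinearly.

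Our optimality statements are asymptotic and of first order in $\log(1/\alpha)$. They assume bounded $b_t$ and $c_t$, which Theorem 1 and Proposition 1 do not. The exact margin for unbounded slopes, and good finite families of tunings for regulatory sample sizes, remain to be found.

## Appendix A. Proofs for all results

### A.1 Validity

Fix $\theta$. Write $k=F_\theta'$ and $\Phi=\exp\circ F_\theta^{-1}$, with $\Phi(-\infty)=0$ and $\log0=-\infty$. At $a=F_\theta(y)$ we have $\Phi(a)=e^y$ and $\Phi'(a)=e^y/k(y)$.

**Lemma 1.** *The function $\Phi$ is convex. For $a\in\mathbb R$, $z\ge0$ and $v\le b+cz$,*

$$\Phi\big(a+\lambda^{-1}\log\{(1-\lambda v)_+\}\big)\le\Phi(a)-\Phi'(a)v+g(z)/N.$$

*Proof.* Let $a=F_\theta(y)$ and $K=g^{-1}(Ne^y)$. Since $Ke^{-y}=NK/g(K)$ is non-increasing in $y$, so is $e^{-y}k(y)$. Hence $\Phi$ is convex.

Suppose $\lambda v<1$. For $u>0$, put $f(u)=\Phi(a+\lambda^{-1}\log u)$. Then

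$$f'(u)=\frac{f(u)}u\cdot\frac1{\lambda k(\log f(u))}.$$

Since $\lambda k\ge1$, the ratio $f(u)/u$ is non-increasing. The second factor is also non-increasing, so $f$ is concave. Its tangent at $u=1$ gives $f(1-\lambda v)\le\Phi(a)-\Phi'(a)v$.

Suppose $\lambda v\ge1$. The left side of the claim is then zero, and $b+cK>0$. We have

$$\Phi'(a)v-\Phi(a)\le e^y\Big(\frac{b+cz}{b+cK}-1\Big).$$

This is non-positive if $z\le K$. If $z>K$, it is at most $e^yz/K=zg(K)/(NK)\le g(z)/N$. ∎

*Proof of Theorem 1.* Put $Y_0=0$ and $Y_t=t\Delta_t-A_t^\theta$, and let $t\le N$. Outside the $\mathcal F_{t-1}$-measurable event

$$\{Y_{t-1}>-\infty,\ b_t-m_t\le b,\ c_t\le c\},$$

we have $\Phi(Y_t)=0$. On this event, apply Lemma 1 with $a=Y_{t-1}+\mu_t-m_t$, $v=D_t-m_t$ and $z=Z_t$. Convexity gives $\Phi(a)-\Phi'(a)(\mu_t-m_t)\le\Phi(Y_{t-1})$. In both cases,

$$\mathbb E[\Phi(Y_t)\mid\mathcal F_{t-1}]\le\Phi(Y_{t-1})+\mathbb E[g(Z_t)\mid\mathcal F_{t-1}]/N.$$

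Since $\Phi(Y_0)=1$ and $\Phi(Y_t)=0$ for $t>N$, summing up to $\tau\wedge N$ yields

$$\mathbb E[\Phi(Y_\tau)]\le\mathbb E[\Phi(Y_{\tau\wedge N})]\le1+\frac1N\sum_{t=1}^N\mathbb E[g(Z_t)]\le2.$$

Bounding the supremum in (4) by the sum gives $\mathbb E[E_\tau(\Delta_\tau)]\le1$. Under $H^+$, we have $E_t(0)\le E_t(\Delta_t)$. For the coverage statement, stop when $E_t(\Delta_t)$ first exceeds $1/\alpha$ or at date $n$, apply Markov's inequality, and let $n\to\infty$. ∎

### A.2 Power

Write $V_t=D_t-m_t$ and $\varphi(u)=-u-\log(1-u)$. Whenever $A_n^\theta$ is finite, (2) reads

$$A_n^\theta=\sum_{t=1}^nD_t+\frac1\lambda\sum_{t=1}^n\varphi(\lambda V_t).$$

**Lemma 2.** *Under Assumption 2, for each $\eta>0$ there is a polynomial centering for which the following holds a.s. If $\varepsilon>0$ and $0<\lambda_n\to0$, then*

$$\frac1{\lambda_n}\sum_{t=1}^n\varphi(\lambda_nV_t)\le(1+\eta)\frac{n\lambda_n\sigma^2}2$$

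*for all large $n$ with $\lambda_n\max_{t\le n}V_t\le1-\varepsilon$.*

*Proof.* Bounded continuous functions of finitely many coordinates are dense in $L^2(\mathcal G_0)$. By uniform approximation on compact sets, so are clipped rational polynomials. Thus some centering of some order $k$ has $\mathbb E[V_t^2]<(1+\eta)\sigma^2$ for $t>k$.

The ratio $\varphi(u)/u^2$ tends to $1/2$ at zero and is bounded by a constant $C_\varepsilon$ on $(-\infty,1-\varepsilon]$. For each fixed $B$, therefore,

$$\lambda_n^{-2}\sum_{t\le n}\varphi(\lambda_nV_t)\le\Big(\frac12+o(1)\Big)\sum_{t\le n}V_t^2+C_\varepsilon\sum_{t\le n}V_t^2\mathbf 1_{\{|V_t|>B\}}.$$

Apply the ergodic theorem and let $B\to\infty$. ∎

*Proof of Proposition 1.* Take the centering from Lemma 2 and a rational $r'\in(r,1/2-1/\nu)$. At date $n$, use $N=2^i\in[n,2n)$, $b=c=N^{r'}$ and

$$u=\Big\lfloor\sigma^{-1}\sqrt{2(N/n)\log\log n}\Big\rfloor.$$

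Then $\lambda\sim\sigma^{-1}\sqrt{2\log\log n/n}$, and $x=\log\{2/(\alpha w_\theta)\}\sim\log\log n$.

By Markov's inequality and the Borel–Cantelli lemma, $Z_t=O(t^{1/\nu+\varepsilon})$ a.s. for each $\varepsilon>0$. Hence $\lambda\max_{t\le n}(V_t)_+\to0$, and $A_n^\theta$ is finite for large $n$. Also $b+cg^{-1}(Ne^x)=o(1/\lambda)$, so $F_\theta(x)=x/\lambda$ for large $n$. Consequently,

$$n\overline\Delta_n(\alpha)-\sum_{t\le n}D_t\le(1+\eta)\frac{n\lambda\sigma^2}2+\frac x\lambda\le(1+\eta)\sqrt{2\sigma^2n\log\log n}$$

eventually. Let $\eta\downarrow0$. The last assertion follows from the ergodic theorem. ∎

From now on, Assumptions 2 and 3 hold. We first record some facts about $W_n$. Write $K(y)=g^{-1}(ne^y)$. Markov's inequality gives

$$\mathbb P\Big(\max_{1\le t\le n}\xi_t>K(y)\Big)\le e^{-y}. \tag{5}$$

The integrand in (1), multiplied by $\sqrt y$, is non-decreasing. Hence

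$$W_n(ax)\ge\sqrt a\,W_n(x),\qquad a\ge1. \tag{6}$$

Thus factors close to one outside $W_n$ can be absorbed into its argument.

For $x\to\infty$ with $x=o(n)$, define the *crossing point* as the largest $y\in(0,x]$ with $c_*K(y)\le\sigma\sqrt{n/(2y)}$. For this $y$, put $\omega=\sigma\sqrt{n/(2y)}$. Then $\omega\to\infty$ and

$$W_n(x)=\sigma\sqrt{2ny}+c_*\int_y^xK(v)\,\mathrm dv=\omega y+\int_0^x\max\{\omega,c_*K(v)\}\,\mathrm dv. \tag{7}$$

Fix $\kappa>0$ with $(1+\kappa)/\nu<1/2$. For large $n$ we have $K(\kappa\log n)\le n^{(1+\kappa)/\nu}$, and so

$$y\ge\min\{x,\kappa\log n\}\to\infty. \tag{8}$$

Finally, for any filtration, $\sum_{t\le n}D_t-n\Delta_n$ has second moment at most $n\mathbb E[D_1^2]$. It is therefore negligible in probability relative to $W_n(x)\ge\sigma\sqrt{2nx}$. In the scenario where power is evaluated, we may thus take $\mathcal F_t=\mathcal G_t$, which makes $(\mu_t)$ stationary and ergodic. Below, "with high probability" means with probability tending to one.

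*Proof of Theorem 2(ii).* Let $\eta<1/2$ and $x=(1+\eta)x_n$, with crossing point $y$. Take the centering from Lemma 2, $r^{(j)}=0$, and rationals $b\ge b_*+\sup|m_t|$ and $c\in[c_*,(1+\eta)c_*]$. Let $N=2^i\in[n,2n)$ and $u=\lfloor(1-\eta)\sqrt N/\omega\rfloor$.

Then $u$ is of order $\sqrt y$, and $\lambda\le(1-\eta)/\omega$ with asymptotic equality. For large $n$,

$$\log\frac2{\alpha_nw_\theta}=x_n+O(\log\log n+\log x_n)\le x-1.$$

By (5), with high probability,

$$\lambda\max_{t\le n}V_t\le\lambda b+\lambda c_*K(y)\le1-\eta/2.$$

Lemma 2 then gives, with high probability,

$$A_n^\theta-\sum_{t\le n}D_t\le(1+\eta)\frac{n\sigma^2}{2\omega}=(1+\eta)\omega y.$$

We have $g^{-1}(Ne^v)\le K(v+1)$, and both $\omega$ and $K(0)$ tend to infinity. Hence for large $n$,

$$F_\theta(x-1)\le(1+2\eta)\int_0^x\max\{\omega,c_*K(v)\}\,\mathrm dv.$$

By (7), $n\overline\Delta_n(\alpha_n)-\sum_{t\le n}D_t\le(1+2\eta)W_n(x)$ with high probability. Since $\eta$ is arbitrary, (6) completes the proof. ∎

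### A.3 Lower bounds

The next lemma builds scenarios in which the internal model is worse than it looks, while the law of the losses is exactly unchanged. The martingale $M$ tilts the ordinary fluctuations, and $h_t$ is the hazard of an additional large loss.

**Lemma 3.** *Fix $\eta>0$, and let $0<y\le x$ depend on $n$, with $x\to\infty$. Let $(M_t)_{0\le t\le n}$ be a positive $(\mathcal G_t)$-martingale with $M_n\le2x$. Let $h_t\ge0$ be predictable, with $H_t=y+\sum_{s\le t}h_s\le x$. Suppose that whenever $h_t>0$,*

$$x\ge\kappa\log n,\quad h_t\le1\wedge\frac{x^3}n,\quad c_t>0,\quad M_n=M_{t-1}\le e^{\eta x-y},\quad \max_{1\le s<t}\xi_s\le K(y). \tag{9}$$

*Define $\Sigma_t=\sum_{s\le t}\underline\mu_s$, where*

$$\underline\mu_t=\frac{\mathbb E[M_tD_t\mid\mathcal G_{t-1}]}{M_{t-1}}+(1-e^{-h_t})\big\{c_tK(H_t)-b_*-|\mu_t|\big\}.$$

*Then for large $n$, every level-$\alpha$ upper bound $U_n$ and every e-variable $E_n'$ as in Theorem 3(ii) satisfy*

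$$\mathbb E\big[M_ne^{y-H_n}\mathbf 1_{\{nU_n<\Sigma_n\}}\big]\le\alpha e^{2\eta x}, \tag{10}$$

$$\mathbb E\big[M_ne^{y-H_n}E_n'\mathbf 1_{\{\min_{t\le n}\Sigma_t\ge0\}}\big]\le e^{2\eta x}. \tag{11}$$

*Proof.* **Step 1: inserting one large loss.** Start from the finite measure $M_n\cdot\mathbb P$ and adjoin two independent uniform variables at each date. Call the resulting measure $\widetilde{\mathbb P}$, and enlarge $\mathcal G_t$ by the uniforms up to date $t$.

Use the uniforms to define a stopping time $\tau\in\{1,\dots,n,\infty\}$ and new residuals $\xi'$. If $\tau\ge t$, let $\tau=t$ with probability $1-e^{-h_t}$. Put $\xi_t'=\xi_t$ for $t<\tau$. Draw $\xi_\tau'$ from $G$ conditioned to exceed $K(H_\tau)$, and draw all later residuals independently from $G$. Given the original variables, $\tau=\infty$ has probability $e^{y-H_n}$.

**Step 2: bounding the law of the new residuals.** Let $Q=G^{\otimes\mathbb Z}$. The part $\{\tau=\infty\}$ contributes at most $2xQ$ to the law of $\xi'$ under $\widetilde{\mathbb P}$.

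Consider the part $\{\tau=t\}$. Under $\mathbb P$, the residuals $(\xi_s)_{s<t}$ are iid with law $G$. Given $\mathcal G_{t-1}$, this part weights an iid $G$ continuation by at most

$$M_{t-1}e^{y-H_{t-1}}\frac{h_t}{\overline G(K(H_t))}\le e^{\eta x-H_{t-1}}h_t(ne^{H_t})^{1+o(1)}\le e^{\eta x+o(x)}.$$

Here we used Assumption 3(a), (9), and $\log(ne^{H_t})\le(1+1/\kappa)x$. The bounds are uniform because $K(H_t)\ge g^{-1}(n)\to\infty$.

By the last condition in (9), on $\{\tau=t\}$ the date $t$ is the first positive date at which $\xi'$ exceeds $K(y)$. The contributions of different dates are thus carried by disjoint sets of paths. For large $n$ we obtain

$$\widetilde{\mathbb P}(\xi'\in\cdot)\le(2x+e^{\eta x+o(x)})Q\le e^{2\eta x}Q. \tag{12}$$

**Step 3: completing the scenario.** Let $\tau_0\le n$ be a $(\mathcal G_t)$-stopping time. Form the disjoint union of two filtered spaces, with the component revealed at date zero.

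- The first carries $e^{-2\eta x}\widetilde{\mathbb P}$ and the residuals $\xi'$. The bank reports $R_t$ for $t\le\tau\wedge\tau_0$ and copies the standard forecast afterwards.
- The second is $\mathbb R^{\mathbb Z}$ with its natural filtration and the measure $Q-e^{-2\eta x}\widetilde{\mathbb P}(\xi'\in\cdot)$, which is non-negative by (12). The residuals are the coordinates, and the bank always copies the standard forecast.

The total mass is one, and the residuals have law exactly $Q$. The new score differences are zero or bounded in absolute value by $|D_t|+b_*+c_*(\xi_t')_+$, so they are integrable. This is therefore a $G$-scenario.

Let $\mu_t'$ be its conditional mean score difference. It is zero whenever the bank copies. Consider the first component and $t\le\tau\wedge\tau_0$. If $h_t=0$, Bayes' formula gives $\mu_t'=\underline\mu_t$. If $h_t>0$, then $M_t=M_{t-1}$, and Assumption 3(b) gives

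$$\mu_t'\ge e^{-h_t}\mu_t+(1-e^{-h_t})\{c_tK(H_t)-b_*\}\ge\underline\mu_t.$$

On $\{\tau=\infty,\tau_0=n\}$, the data up to date $n$ are the original data. They carry the measure $e^{-2\eta x}M_ne^{y-H_n}\cdot\mathbb P$. Taking $\tau_0=n$ and using the validity of $U_n$ in this scenario proves (10).

For (11), let $\tau_0$ be the largest $t\in\{0,\dots,n\}$ such that $\Sigma_1,\dots,\Sigma_t\ge0$. It is a stopping time because $\Sigma$ is predictable. The partial sums of $\mu'$ are non-negative up to $\tau\wedge\tau_0$ and constant afterwards. So the scenario satisfies $H^+$, and the e-variable property gives (11). ∎

*Proof of Theorem 2(i).* Fix a small $\eta>0$. Let $x=x_n/(1+4\eta)$, with crossing point $y$, and let $n_1=\lceil(1-\eta)n\rceil$.

We first tilt the dates up to $n_1$. Clip $D_t-\mu_t$ at a high level, center it conditionally, and normalize. This gives bounded stationary ergodic martingale differences $T_t$ with

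$$\mathbb E[T_t^2]=1,\qquad \mathbb E[T_tD_t]>(1-\eta)\sigma.$$

Put $\gamma=\sqrt{2y/n_1}\to0$. Let $M_t$ be the product $\prod_{s\le t}(1+\gamma T_s)$, stopped at $n_1$ or when it first reaches $x$. For large $n$ we have $0<M_n\le2x$. By Ville's inequality, early stopping has probability at most $1/x$.

Since $\gamma\sum_{t\le n_1}T_t=O_{\mathbb P}(\sqrt y)$, a Taylor expansion and the ergodic theorem give, with high probability,

$$|\log M_n+y|\le\eta x,\qquad \gamma\sum_{t\le n_1}\mathbb E[T_tD_t\mid\mathcal G_{t-1}]\ge(1-2\eta)\sigma\sqrt{2ny}. \tag{13}$$

We next choose the hazards. If $y=x$, take $h_t=0$ for all $t$. Otherwise $c_*>0$, and $x\ge\kappa\log n$ by (8). Set

$$k=\big\lceil\tfrac12\eta n\,\mathbb P(c_1>(1-\eta)c_*)\big\rceil,\qquad h=(x-y)/k.$$

Put $h_t=h$ at the first $k$ dates in $(n_1,n]$ with $c_t>(1-\eta)c_*$, provided that $M_{n_1}\le e^{\eta x-y}$ and $\max_{1\le s<t}\xi_s\le K(y)$. Put $h_t=0$ at all other dates. Since $h=O(x/n)$, condition (9) holds for large $n$.

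By (5), (13) and the ergodic theorem, all $k$ dates are used with high probability. Moreover, $\sum_{t\le n}(b_*+|\mu_t|)=O_{\mathbb P}(k)$, while $K(H_t)\ge K(0)\to\infty$ and $h\to0$. With high probability, the hazard terms in $\Sigma_n$ therefore sum to at least

$$(1-2\eta)c_*h\sum_{j=1}^kK(y+jh)\ge(1-2\eta)c_*\int_y^xK(v)\,\mathrm dv.$$

In both cases, (7) and (13) show that with high probability,

$$\Sigma_n\ge n\Delta_n+(1-2\eta)W_n(x),\qquad M_ne^{y-H_n}\ge e^{-(1+\eta)x}.$$

Now (10) gives

$$\mathbb P\{n(U_n-\Delta_n)<(1-2\eta)W_n(x)\}\le\alpha_ne^{(1+3\eta)x}+o(1)\to0.$$

Since $\eta$ is arbitrary, (6) completes the proof. ∎

*Proof of Theorem 3.* We begin with (iii). Since $n\delta\ge c_*\Lambda_nK(0)$, we have $\Lambda_n=o(n)$. By (7) and (8), $W_n(\kappa\log n)=o(n)$, so $\Lambda_n\ge\kappa\log n$ for large $n$. Also,

$$0\le W_n(x)-c_*\int_0^xK(v)\,\mathrm dv\le\sigma\sqrt{2nx}. \tag{14}$$

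Hence $c_*\int_0^{\Lambda_n}K(v)\,\mathrm dv\sim n\delta$.

If $\log g(z)\sim\beta z^q$, then $K(v)\sim\{(v+\log n)/\beta\}^{1/q}$ uniformly in $v\ge0$. This forces $\Lambda_n/\log n\to\infty$ and

$$\frac{c_*\beta^{-1/q}}{1+1/q}\,\Lambda_n^{1+1/q}\sim n\delta.$$

The second row of the table follows, and the first is the case $\beta=1/2$, $q=2$. If $\log g(z)\sim\nu_0\log z$, use

$$K(\Lambda_n-1)\le\int_0^{\Lambda_n}K(v)\,\mathrm dv\le\Lambda_nK(\Lambda_n).$$

Taking logarithms gives $(\Lambda_n+\log n)/\nu_0\sim\log n$, which is the third row.

We next prove (ii). Here the hazard must act from the first date, so that $H^+$ holds throughout. Fix a small $\eta>0$ and let $x=(1+5\eta)^2\Lambda_n$. By (6) and (14), for large $n$,

$$c_*\int_0^{x-2}K(v)\,\mathrm dv\ge(1+3\eta)n\delta.$$

In particular, $K(x-2)>n/x^2$. Let $y$ be the smallest number with $y\ge\log\log n$ and $K(y)\ge n/x^2$. Then $y<x-2$, and

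$$\int_0^yK(v)\,\mathrm dv\le\max\big\{n/x,\ (n\log n)^{1/\nu}\log\log n\big\}=o(n).$$

Therefore, for large $n$,

$$c_*\int_y^{x-2}K(v)\,\mathrm dv\ge(1+2\eta)n\delta. \tag{15}$$

Let $J_1=B$, a constant to be chosen. For $t\ge2$, put

$$J_t=\frac{(1+\eta)\delta}{c_*}\cdot\frac{\mathbf 1_{\{c_t>c_*/(1+\eta)\}}}{\mathbb P(c_1>c_*/(1+\eta))}.$$

Then $c_*\mathbb E[J_t]=(1+\eta)\delta$ and $\mathbb E[c_tJ_t]>\delta$ for $t\ge2$.

Take the constant martingale $M_t=e^{-y}$. Put $h_t=J_t/K(H_{t-1})$ if $H_{t-1}\le x-1$ and $\max_{1\le s<t}\xi_s\le K(y)$, and put $h_t=0$ otherwise. For a constant $C$, we have $h_t\le C/K(y)$. This bound tends to zero and is at most $Cx^2/n$. So Lemma 3 applies for large $n$.

Since $H_t-1\le H_{t-1}$,

$$\int_{y-1}^{H_n-1}K(v)\,\mathrm dv\le\sum_{t\le n}h_tK(H_{t-1})\le\sum_{t\le n}J_t.$$

The ergodic theorem and (15) give $H_n<x-1$ with high probability. Together with (5), this shows that with high probability $h_t=J_t/K(H_{t-1})$ for all $t\le n$. On that event, for any fixed $\varepsilon\in(0,1)$ and large $n$,

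$$\underline\mu_t\ge\zeta_t:=\mu_t+(1-\varepsilon)c_tJ_t-\varepsilon(b_*+|\mu_t|),\qquad t\le n.$$

Choose $\varepsilon$ so that $\mathbb E[\zeta_2]>0$. By the ergodic theorem, $\inf_t\sum_{s=2}^t\zeta_s>-\infty$ a.s. Since $c_1>0$ a.s., we have $\zeta_1\to\infty$ as $B\to\infty$. Given $\varepsilon'>0$, we can therefore fix $B$ such that

$$\mathbb P\Big(\min_{t\le n}\Sigma_t\ge0\Big)\ge1-\varepsilon'-o(1).$$

As $M_ne^{y-H_n}\ge e^{-x}$, inequality (11) and Markov's inequality give

$$\mathbb P\{\log E_n'>(1+3\eta)x\}\le e^{-\eta x}+\varepsilon'+o(1).$$

Both $\varepsilon'$ and $\eta$ are arbitrary, which proves (ii).

For (i), apply Theorem 2(ii) with $x_n=(1-2\eta)\Lambda_n$. By (6),

$$W_n((1+\eta)x_n)\le\sqrt{1-\eta}\;n\delta.$$

Since $\Delta_n\to-\delta$, with high probability $\overline\Delta_n(e^{-x_n})<0$, that is, $\log E_n(0)>x_n$. The matching upper bound follows from (ii) and Theorem 1. ∎
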